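# The Check Function of Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression quantiles of Koenker and Bassett minimize a convex loss, have a prescribed probability content, and require a model at a single order $\tau$ only. We ask whether this is possible for a response in $\mathbb R^d$, $d\ge2$. For center-outward quantiles it is not. A center-outward regression region of order $\tau\in(0,1)$ has no uniformly consistent estimator, even when the conditional densities are nearly Gaussian and the conditional quantile map is known to be free of the covariate up to any given order below one.

We then consider the convex, continuous, orthogonally invariant extensions of the check function to directional residuals that remain linear on nonpositive residuals. Exactly one of them controls probability contents. For every absolutely continuous distribution, it defines convex regions of content $\tau$ that are nested on the support. Under a linear specification at order $\tau$ alone, with bounded nondegenerate regressors and two-sided bounds on the conditional densities, the fitted regions converge in Pompeiu-Hausdorff distance at rate $n^{-1/2}$ for $d=2$. If the coefficient functions have bounded second derivatives, the rate is $n^{-1/2}\log n$ for $d=3$ and is polynomial in every dimension. For smooth densities and smooth, positively curved contours, a sieve version satisfies a root-$n$ functional central limit theorem when $d\le4$, and its conditional contents are root-$n$ asymptotically normal for all $d$. For $d\ge5$, no estimator of the regions is uniformly root-$n$ consistent.

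## 1. Introduction

### 1.1. Quantile regression, one order at a time

Quantile regression, as Koenker and Bassett (1978) conceived it, rests on the check function
$$\rho_\tau(t):=t_+-(1-\tau)t .$$
Minimizing its average over the residuals is a convex program, and leaves a proportion $\tau$ of the observations below the fit. The method also needs a model for one conditional quantile only. If that quantile is linear in the covariates, its coefficients can be estimated at the root-$n$ rate, however irregularly the rest of the conditional distribution depends on them.

For a response $Y$ in $\mathbb R^d$, $d\ge2$, the two main approaches keep different parts of this theory. Directional methods (Hallin, Paindaveine and Šiman, 2010; Kong and Mizera, 2012) keep the check function. They produce halfspace depth regions, whose probability content depends on the distribution. Regions can be relabeled by their contents, as Hallin and Konen (2024) do for geometric quantiles, but the level that yields content $\tau$ is then an unknown function of the covariates.

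Measure transportation (Chernozhukov et al., 2017; Hallin et al., 2021) restores the control of contents. Building on it, del Barrio, González-Sanz and Hallin (2022) define nested *center-outward regression regions* $\mathbb C_\pm(\tau|x)$ of conditional probability $\tau$, and prove the consistency of local averaging estimators. González-Sanz, Hallin and Yao (2025) give rates in an autoregressive setting, and these deteriorate with the dimension. The 2022 paper ends by calling for a linear counterpart. The natural starting point is the vector quantile regression of Carlier, Chernozhukov and Galichon (2016), whose model is that the *entire* conditional quantile map is linear.

Our first result is that this global assumption cannot be reduced to a single order. Suppose that the conditional center-outward quantile map is known not to depend on $x$ up to order $0.99$, and that all conditional densities are smooth and within one percent of the standard Gaussian. The minimax error for the region of order $1/2$ still does not tend to zero (Theorem 2.1).

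Our main purpose is to show that a single-order theory with exact contents exists nevertheless. Let $\sigma$ be the uniform distribution on the unit sphere $\mathcal S$. Describe a region by a function $h$ on $\mathcal S$,
$$K(h):=\{y:\langle\theta,y\rangle\le h(\theta)\ \text{ for all }\theta\in\mathcal S\}.\tag{1.1}$$
The residual of an observation $y$ is then the function $r(\theta)=\langle\theta,y\rangle-h(\theta)$. We assign to it the loss
$$R_\tau(r):=\Big(\max_{\mathcal S}r\Big)_+-(1-\tau)\int r\,d\sigma .\tag{1.2}$$
When $h$ is the support function of a convex body, this is the distance from $y$ to the body plus $(1-\tau)/2$ times its mean width. For $d=1$ it is a multiple of the interval score of Winkler (1972). We prove the following.

- *Uniqueness.* In a class of extensions of $\rho_\tau$ that includes the loss behind halfspace depth, $R_\tau$ is the only one whose regions have content $\tau$ (Theorem 2.2).
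- *Contents and non-crossing.* For every absolutely continuous distribution, without moment assumptions, $R_\tau$ defines compact convex regions of probability $\tau$. They are nested on the support, although each order is computed separately (Theorem 2.3).
- *Rates.* Assume linearity at order $\tau$, bounded nondegenerate regressors, and bounds on the conditional densities. The fitted regions are uniformly root-$n$ consistent for $d=2$. For $d\ge3$ we obtain rates under a bound on the second derivatives of the coefficient functions (Theorem 3.2 and Corollary 3.3). No continuity of the conditional law in $x$ is required.
- *Limit distributions.* For smooth densities and smooth, positively curved contours, the Koenker-Bassett sandwich formula extends to a functional central limit theorem when $d\le4$. This threshold is sharp, but conditional contents are root-$n$ asymptotically normal in every dimension (Theorem 3.4 and Proposition 3.5).

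The price is convexity: unlike center-outward regions, ours cannot follow a banana-shaped distribution.

### 1.2. Outline of the paper

Section 2 contains the impossibility theorem and the population theory. Section 3 deals with estimation. Section 4 discusses related work and the limits of our results. All proofs are in the Appendix.

## 2. Quantile regions of a single order

### 2.1. Notation

Throughout, $d\ge2$, $k:=d-1$ and $\tau\in(0,1)$. We write $\mathbb B$ for the closed unit ball, $d_\infty$ for the Pompeiu-Hausdorff distance, and $\ell_y$ for the function $\theta\mapsto\langle\theta,y\rangle$ on $\mathcal S$.

For functions on $\mathcal S$, the symbols $\nabla$, $\nabla^2$ and $\Delta$ denote spherical derivatives, $\|\cdot\|_2$ is the $L^2(\sigma)$ norm, and $\bar w:=\int w\,d\sigma$. For $h\in C^{1,1}(\mathcal S)$, let $[h]_2$ be the essential supremum of the operator norm of $\nabla^2h$. For vector-valued $b$, let $[b]_2:=\sup_{|c|=1}[c^\top b]_2$.

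The spherical uniform $\mathrm U_d$ is the law of a vector with direction distributed as $\sigma$ and an independent length uniform on $[0,1]$. The center-outward quantile map $\mathbf Q_\pm$ of $\mathrm P$ is the gradient of a convex function pushing $\mathrm U_d$ forward to $\mathrm P$, read as a subdifferential where necessary. Its region of order $\tau$ is $\mathbb C_\pm(\tau):=\mathbf Q_\pm(\tau\mathbb B)$.

### 2.2. Center-outward regions cannot be fitted one order at a time

Fix $\tau'\in[\tau,1)$ and $\eta\in(0,1)$. Let $\mathcal M$ be the class of distributions of $(X,Y)$ such that

- $X$ is uniform on $[0,1]$;
- the conditional density $p(y|x)$ is $C^\infty$ in $(x,y)$ and lies between $1-\eta$ and $1+\eta$ times the standard Gaussian density;
- $\mathbf Q_\pm(u|x)$ does not depend on $x$ for $|u|\le\tau'$.

Each member of $\mathcal M$ has a single regression region $\mathbb C_\pm(\tau|x)$, common to all $x$.

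**Theorem 2.1.** *(i) There are two distributions with smooth positive densities whose center-outward quantile maps agree on $\tau'\mathbb B$, and a mixture of them with a different center-outward region of order $\tau$.*

*(ii) There is $\delta>0$ such that, for every $n$ and every estimator $\widehat{\mathbb C}$ based on $n$ i.i.d. observations,*
$$\sup_{\mathbb P\in\mathcal M}\mathbb P\Big[d_\infty\big(\widehat{\mathbb C},\mathbb C_\pm(\tau|x)\big)\ge\delta\Big]\ge\frac12 .$$

A common minimizer of two expected losses also minimizes their mixtures. By (i), therefore, no loss function has $\mathbb C_\pm(\tau)$ as its unique expected-loss minimizer for all smooth positive densities. Part (ii) is compatible with the consistency theorem of del Barrio, González-Sanz and Hallin (2022), which concerns a fixed distribution. It shows that a parametric model for the inner contours does not yield any uniform rate.

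### 2.3. The multiple-output check function

**Definition 2.1.** Call $R:C(\mathcal S)\to\mathbb R$ an *extension* of $\rho_\tau$ if

- it is convex, continuous, and invariant under orthogonal transformations of $\mathcal S$;
- it equals $\rho_\tau$ on constant functions;
- on nonpositive functions, it coincides with a continuous linear functional.

Both $R_\tau$ and $r\mapsto\int\rho_\tau(r)\,d\sigma$ are extensions. The latter is minimized by the directional quantiles, for which (1.1) is a halfspace depth region.

**Theorem 2.2.** *For an extension $R$ of $\rho_\tau$, the following are equivalent.*

*(a) For $Y\sim\mathcal N(0,I_d)$, every minimizer $h\in C(\mathcal S)$ of $\mathrm E\,R(\ell_Y-h)$ satisfies $\mathbb P[Y\in K(h)]=\tau$.*

*(b) The same holds for every absolutely continuous $Y$ with finite mean.*

*(c) $R=R_\tau$.*

### 2.4. Quantile codes and regions

To dispense with moments, call *code* any lower semicontinuous $h:\mathcal S\to(-\infty,\infty]$ that is not identically infinite. Put
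$$g_h(y):=\max_{\mathcal S}(\ell_y-h),\qquad\psi_h:=(g_h)_+ .$$
The function $g_h$ is convex and $1$-Lipschitz, and $K(h)=\{g_h\le0\}$. Wherever $g_h$ is differentiable, hence almost everywhere, the maximum is attained at a unique direction $\Theta_h(y)=\nabla g_h(y)$. We call it the *sign* of $y$.

If $h$ is a support function and $y\notin K(h)$, the sign is the outer normal at the point of $K(h)$ nearest to $y$. A code need not be a support function, and $K(h)$ may have corners.

**Definition 2.2.** A code $h$ is a *$\tau$-quantile code* of $Y\sim\mathrm P$, and $K(h)$ a *quantile region of order $\tau$*, if
$$\mathrm E\big[\psi_{h+w}(Y)-\psi_h(Y)\big]+(1-\tau)\int w\,d\sigma\ge0\qquad\text{for all }w\in C(\mathcal S).\tag{2.1}$$

The integrand is bounded by $\|w\|_\infty$. When $h$ is continuous and $\mathrm E|Y|<\infty$, condition (2.1) says that $h$ minimizes $\mathrm E\,R_\tau(\ell_Y-h)$. The definition is equivariant under translations, dilations and orthogonal transformations. It is linear in $\mathrm P$, so a code shared by several distributions is shared by their mixtures.

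**Theorem 2.3.** *Let $\mathrm P$ be absolutely continuous.*

*(i) A code $h$ is a $\tau$-quantile code if and only if $\mathrm P[K(h)]=\tau$ and $\Theta_h(Y)$ has law $\sigma$ conditionally on $Y\notin K(h)$. Equivalently, $\nabla\psi_h$ pushes $\mathrm P$ forward to $\tau\delta_0+(1-\tau)\sigma$.*

*(ii) A $\tau$-quantile code exists. Its region is compact, convex, and unique up to $\mathrm P$-null sets. If the density is a.e. positive, the region is unique and the code is $\sigma$-a.e. unique.*

*(iii) If $h,h'$ are quantile codes of orders $\tau<\tau'$, then $K(h)\cap\operatorname{supp}\mathrm P\subset K(h')$. If $h'$ is continuous, then $h\le h'$ and $K(h)\subset K(h')$.*

The only extension that controls contents thus leads back to measure transportation. The reference measure is obtained from $\mathrm U_d$ by moving the mass of $\tau\mathbb B$ to the origin and the remaining mass to the sphere.

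In the plane, quantile codes are automatically regular.

**Proposition 2.4.** *Let $d=2$, and let $\mathrm P$ have a density with $\underline p(|y|)\le p(y)\le\bar p(|y|)$. Assume that $\underline p$ and $\bar p$ are positive, bounded and nonincreasing, with $\int_0^\infty\bar p(s)s\,ds<\infty$. Then $\mathrm P$ has a $\tau$-quantile code $h\in C^{1,1}(\mathcal S)$, and $\|h\|_\infty+[h]_2$ is bounded in terms of $\tau,\underline p,\bar p$ only.*

## 3. Empirical regression regions

### 3.1. Linear regression regions and tubes

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^m\times\mathbb R^d$. The vector $X$ may contain a constant and transformations of the original covariates. We model the conditional code of order $\tau$ as $x^\top b(\theta)$, with $b:\mathcal S\to\mathbb R^m$. This covers linear location-scale models and also lets the shape of the region vary with $x$.

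Define
$$\hat b\in\operatorname*{arg\,min}_{b\in\mathcal H}\sum_{i=1}^nR_\tau\big(\ell_{Y_i}-X_i^\top b\big),\qquad\widehat K(x):=K(x^\top\hat b).\tag{3.1}$$
The graph of $x\mapsto\widehat K(x)$ is the empirical regression tube. We use two parameter sets:
$$\mathcal H_A:=\{b\in C^{1,1}:[b]_2\le A\},\qquad\mathcal H^L:=\{b:\text{ each coordinate is a polynomial of degree}\le L\}.$$
In both cases (3.1) is a convex program. Minimizers exist because $R_\tau(r)\ge\min(\tau,1-\tau)\int|r|\,d\sigma$, the space $\mathcal H^L$ is finite-dimensional, and $\mathcal H_A$ is compact modulo constants.

The counting inequalities of Koenker and Bassett hold for arbitrary data.

**Proposition 3.1.** *Let $\mathcal H$ be $\mathcal H_A$ or $\mathcal H^L$, and let $c\in\mathbb R^m$ satisfy $c^\top X_i\ge0$ for all $i$. Then*
$$\sum_ic^\top X_i\,\mathbf 1\{Y_i\in\operatorname{int}\widehat K(X_i)\}\le\tau\sum_ic^\top X_i\le\sum_ic^\top X_i\,\mathbf 1\{Y_i\in\widehat K(X_i)\}.$$

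### 3.2. Rates of convergence

**Assumption (L).** *We have $|X|\le1$ and $\Sigma:=\mathrm E[XX^\top]\succeq\lambda I$ for some $\lambda>0$. There are a function $b_\tau$ with $\|b_\tau\|_\infty\le A$ and $[b_\tau]_2\le A$, and a subset $\mathcal X$ of the unit ball with $\mathbb P[X\in\mathcal X]=1$, such that for all $x\in\mathcal X$:*

*(a) $h_x:=x^\top b_\tau$ is a $\tau$-quantile code of $\mathrm P_{Y|X=x}$;*

*(b) $\mathrm P_{Y|X=x}$ has a density $p(y|x)\le\bar p(|y|)$, where $\bar p$ is bounded and nonincreasing with $\int_0^\infty\bar p(s)s^{d-1}ds<\infty$;*

*(c) $p(y|x)\ge\lambda$ within distance $\lambda$ of the contour $\partial K(h_x)$.*

Nothing is assumed about the other orders, and $p$ need only be measurable.

**Theorem 3.2.** *Under Assumption (L), let $\mathcal H=\mathcal H_A$. Then*
$$\|\hat b-b_\tau\|_\infty+\sup_{x\in\mathcal X}d_\infty\big(\widehat K(x),K(h_x)\big)+\sup_{x\in\mathcal X}\big|\mathrm P_{Y|X=x}[\widehat K(x)]-\tau\big|=O_{\mathbb P}(r_n),$$
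*where*
$$r_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ (\log n/n)^{4/(d^2-1)},&d\ge4.\end{cases}$$
*The bound is uniform over all distributions satisfying (L) with given $d,m,\tau,A,\lambda,\bar p$.*

For bivariate responses, the smoothness of $b_\tau$ follows from the other conditions.

**Corollary 3.3.** *Let $d=2$, $|X|\le1$ and $\Sigma\succeq\lambda I$. Suppose that the conditional densities satisfy the bounds of Proposition 2.4 with common $\underline p,\bar p$, and that (L)(a) holds for some continuous $b_\tau$. There is $A_0=A_0(\tau,\lambda,\underline p,\bar p)$ such that, for each $A\ge A_0$, the conclusion of Theorem 3.2 holds uniformly with $r_n=n^{-1/2}$.*

The densities in Theorem 2.1 satisfy such bounds. Under the same density conditions, then, a single-order model gives the parametric rate for our regions and no uniform rate for center-outward ones.

### 3.3. Limit distributions

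**Assumption (S).** *The function $b_\tau$ is $C^\infty$. For $x\in\mathcal X$, we have $\nabla^2h_x+h_xI\succeq\lambda I$, and $p(\cdot|x)$ is $C^1$ with $|\nabla_yp(y|x)|\le\bar p(|y|)$.*

The matrix inequality says that $h_x$ is the support function of a smooth convex body with radii of curvature at least $\lambda$. For $t>-\lambda$, put
$$\Phi_x(\theta,t):=\nabla h_x(\theta)+(h_x(\theta)+t)\theta,\qquad H_x(\theta,t):=\nabla^2h_x(\theta)+(h_x(\theta)+t)I,$$
$$f(\theta,t|x):=|\mathcal S|\;p\big(\Phi_x(\theta,t)\,|\,x\big)\det H_x(\theta,t),$$
where $|\mathcal S|$ is the area of the sphere. The function $f$ is the conditional density of the sign of $Y$ and its signed distance to the contour.

For $w:\mathcal S\to\mathbb R^m$ and $v:=X^\top w$, define the quadratic forms
$$J(w,w):=\mathrm E\int\Big\{f(\theta,0|X)\,v^2+\int_0^\infty\big\langle\nabla v,H_X^{-1}\nabla v\big\rangle f(\theta,t|X)\,dt\Big\}d\sigma(\theta),$$
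$$V(w):=(1-\tau)\int w^\top\Sigma w\,d\sigma-(1-\tau)^2\,\bar w^\top\Sigma\bar w .$$
The first term of $J$ is the density-weighted design matrix of single-output regression. The second accounts for outside observations whose sign changes when the region is deformed.

The form $J$ is coercive on the Sobolev space $H^1(\mathcal S;\mathbb R^m)$ (Lemma A.3). For $\phi\in L^2(\sigma;\mathbb R^m)$, let $J^{-1}\phi$ be the $u\in H^1$ such that $J(u,w)=\int\phi^\top w\,d\sigma$ for all $w\in H^1$.

**Theorem 3.4.** *Under Assumptions (L) and (S), let $\mathcal H=\mathcal H^L$ with $L=\lfloor n^\alpha\rfloor$ and $0<\alpha<1/(12d+8)$.*

*(i) In every dimension, $\|\hat b-b_\tau\|_\infty=O_{\mathbb P}(n^{-1/2+\alpha(d-1)})$, and for every $\phi\in L^2$,*
$$\sqrt n\int\phi^\top(\hat b-b_\tau)\,d\sigma\ \Rightarrow\ \mathcal N\big(0,V(J^{-1}\phi)\big).$$
*For $x\in\mathcal X$, the content error $\sqrt n\,(\mathrm P_{Y|X=x}[\widehat K(x)]-\tau)$ has this limit with $\phi=x\,f(\cdot,0|x)$.*

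*(ii) If $d\le4$, then $\sqrt n(\hat b-b_\tau)$ converges weakly in $C(\mathcal S;\mathbb R^m)$ to the centered Gaussian field $\mathbb G$ with $\operatorname{Var}\int\phi^\top\mathbb G\,d\sigma=V(J^{-1}\phi)$. Moreover,*
$$\sqrt n\,\sup_{x\in\mathcal X}d_\infty\big(\widehat K(x),K(h_x)\big)\ \Rightarrow\ \sup_{x\in\mathcal X}\|x^\top\mathbb G\|_\infty .$$

The restriction $d\le4$ is intrinsic, even without covariates.

**Proposition 3.5.** *Let $d\ge5$ and $X\equiv1$. There are $A,\lambda,\bar p$ with the following property. For all $M,\varepsilon>0$ there is a smooth finite-dimensional family of distributions through $\mathcal N(0,I_d)$, all satisfying (L) and (S) with these constants, over which every sequence of estimators $\widetilde K_n$ has*
$$\liminf_{n\to\infty}\ \sup\ \mathbb P\big[\sqrt n\,d_\infty(\widetilde K_n,K(b_\tau))>M\big]\ge1-\varepsilon .$$

## 4. Some concluding remarks

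### 4.1. Relation to the literature on scoring functions and empirical transport

Brehmer and Gneiting (2021) characterize the interval score on the line and show that shortest intervals admit no strictly consistent loss. The mixture argument after Theorem 2.1 is the standard convex-level-set criterion (Gneiting, 2011).

It is well known that a hinge loss with a free offset fixes the proportion of outside points. This underlies Rockafellar and Uryasev (2000), the one-class support vector machine (Schölkopf et al., 2001), and the enclosing balls of Tax and Duin (2004). Braun, Jordan and Bach (2026) pursue a different goal, conditional regions of minimum volume. To our knowledge, the characterization of (1.2), the non-crossing of its regions and their regression theory are new.

The transport in Theorem 2.3 has a lower-dimensional target, a setting studied by McCann and Pass (2020). Our proof of non-crossing is a variant of Aleksandrov's comparison argument as used by McCann (1995).

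The closest limit theorem is due to González-Sanz, Mordant and Sheng (2026). Without covariates, they prove a central limit theorem for unregularized empirical Brenier *potentials*, in an $L^q$ space, up to dimension three. Empirical transport *maps*, by contrast, have no nonzero weak limit in $L^2$ when $d\ge2$ (Kono, 2026). Our regions are read from a potential on a sphere of dimension $d-1$, which explains the threshold $d\le4$.

The proof of Theorem 2.1 tests the linearized Monge-Ampère equation (González-Sanz and Sheng, 2024). It uses a stability inequality going back to Ambrosio and Gigli (Gigli, 2011), and mixes over small covariate cells in the spirit of Robins and Ritov (1997). The proof of Theorem 3.4 uses the convexity argument of Hjort and Pollard (1993).

### 4.2. Conclusions and perspectives

A convex loss, exact contents, non-crossing population regions and single-order modeling are compatible in every dimension. Several limitations remain. The regions are convex, and we do not know whether they determine the distribution. As in the single-output case, linear fits at different orders may cross in finite samples. Assumption (S) excludes corners. We do not claim that the range of $\alpha$, or the rates of Theorem 3.2 for $d\ge3$, are optimal. Finally, Theorem 2.1 does not concern models in which the entire center-outward quantile map is linear.

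Replacing the linear forms in (1.1) by other families of functions would give non-convex regions, and seems the most useful next step.

## Appendix

### A.1. Proofs for Section 2

We use McCann's (1995) theorem in the following form. An absolutely continuous probability is pushed forward to any other probability by an a.e. unique gradient of a convex function, and the resulting coupling has cyclically monotone support. If both measures are absolutely continuous, the two maps are a.e. inverse to each other. If second moments are finite, the coupling maximizes the expected scalar product.

**Proof of Theorem 2.1.** Let $\mathrm P_0=\mathcal N(0,I_d)$, with density $p_0$, and let $F$ be the distribution function of $|Y|$ under $\mathrm P_0$. Put $\psi_0(y)=\int_0^{|y|}F$. The map $\mathbf F_0=\nabla\psi_0=F(|y|)y/|y|$ pushes $\mathrm P_0$ to $\mathrm U_d$ and is Lipschitz, with constant $\Lambda$ say. Its inverse is $\mathbf Q_0=\nabla\varphi_0$, where $\varphi_0=\psi_0^*$. The region of order $\tau$ is $K_0=r_0\mathbb B$, where $F(r_0)=\tau$.

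*Step 1: a test function.* Put $a(r)=(d-1)F'(r)/(rF(r))$. Since $\int_{r_0}^\infty r\,a(r)\,dr<\infty$, Picard iteration gives a bounded solution $G\ge1$ of
$$G(r)=1+\int_r^\infty(s-r)\,a(s)\,G(s)\,ds,\qquad r\ge r_0 .$$
It satisfies $G''=aG>0$ and $|G'(r)|\le C(1-F(r))/r$, so $G'/F'\to0$ at infinity. Hence $\Gamma:=G\circ F^{-1}$ extends to a $C^1$ function on $[\tau,1]$. Extend it further to a $C^1$ function on $[0,1]$ that vanishes near $0$, and set
$$\gamma(u):=\Gamma(|u|)\,u_1/|u|,\qquad\zeta:=\gamma\circ\mathbf F_0 .$$
Then $\gamma\in C^1(\mathbb B)$. The function $r^{d-1}p_0$ is proportional to $F'$, and $\Delta\theta_1=-(d-1)\theta_1$. In polar coordinates $y=r\theta$, this gives
$$\operatorname{div}\big(p_0\,\nabla\gamma(\mathbf F_0)\big)=\mathrm{const}\cdot r^{1-d}(G''-aG)\,\theta_1=0\qquad\text{for }r>r_0.\tag{A.1}$$

*Step 2: a perturbation of the tail.* On the positive first axis beyond $r_0$, we have $\partial_{11}\zeta=G''>0$. Choose a nonzero smooth $\chi$ with compact support in $\{\tau'<|u|<1\}$, such that $\partial_{11}\zeta(\mathbf Q_0)>0$ on its support. Put $\beta(u)=\chi(u)\sin(Nu_1)/N$. As $N\to\infty$,
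$$\int\big\langle\nabla\beta,\nabla^2\zeta(\mathbf Q_0)\nabla\beta\big\rangle\,d\mathrm U_d\ \longrightarrow\ \frac12\int\chi^2\,\partial_{11}\zeta(\mathbf Q_0)\,d\mathrm U_d>0 .$$
Fix $N$ for which the left side is positive.

For small $s\ge0$, the function $\varphi_0+s\beta$ is convex. Its gradient is the center-outward quantile map of
$$\mathrm P_s:=(\mathrm{Id}+s\,\nabla\beta\circ\mathbf F_0)\#\mathrm P_0,$$
and it equals $\mathbf Q_0$ on $\tau'\mathbb B$. The map in parentheses is a small, smooth, compactly supported perturbation of the identity. So the density of $\mathrm P_s$ is smooth in $(s,y)$, equals $p_0$ on $K_0$, and lies between $(1-\eta)p_0$ and $(1+\eta)p_0$.

The function $s\mapsto\int\zeta\,d\mathrm P_s$ has a positive second derivative at $0$. We may therefore fix a small $s_*>0$ with
$$\int\zeta\,d(\mathrm P_{s_*}-\mathrm P_0)\ne0.\tag{A.2}$$

*Step 3: mixing moves the region.* Let $\bar{\mathrm P}_\varepsilon=(1-\varepsilon)\mathrm P_0+\varepsilon\mathrm P_{s_*}$. Let $\mathbf F_\varepsilon=\nabla\psi_\varepsilon$ push it to $\mathrm U_d$, with $\psi_\varepsilon$ convex and $1$-Lipschitz.

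The function $c(u,y)=\varphi_0(u)+\psi_0(y)-\langle u,y\rangle$ satisfies
$$c(u,y)\ge\frac{|u-\mathbf F_0(y)|^2}{2\Lambda},\qquad c(\mathbf F_0(y'),y)\le\frac\Lambda2|y-y'|^2 .$$
Among couplings of $\mathrm U_d$ and $\bar{\mathrm P}_\varepsilon$, the one given by $\mathbf F_\varepsilon$ minimizes the integral of $c$. Consequently,
$$\|\mathbf F_\varepsilon-\mathbf F_0\|_{L^2(\bar{\mathrm P}_\varepsilon)}\le\Lambda\,W_2(\bar{\mathrm P}_\varepsilon,\mathrm P_0)=O(\varepsilon).\tag{A.3}$$
The last bound follows from Talagrand's (1996) inequality $W_2^2(\cdot,\mathrm P_0)\le2\,\mathrm{KL}(\cdot\|\mathrm P_0)$, since $\mathrm{KL}$ is at most the chi-square divergence, which is $O(\varepsilon^2)$.

Suppose that $\bar{\mathrm P}_\varepsilon$ has region $K_0$ along a sequence $\varepsilon\to0$. Its quantile map then pushes $\mathrm U_d|_{\tau\mathbb B}$ to a measure of mass $\tau$ dominated by $\bar{\mathrm P}_\varepsilon|_{K_0}=\mathrm P_0|_{K_0}$, hence to $\mathrm P_0|_{K_0}$ itself. By uniqueness it equals $\mathbf Q_0$ a.e. on $\tau\mathbb B$. Thus $\mathbf F_\varepsilon=\mathbf F_0$ a.e. on $K_0$, and we may normalize $w:=\psi_\varepsilon-\psi_0$ to vanish on $K_0$.

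Both $\int\gamma(\mathbf F_\varepsilon)\,d\bar{\mathrm P}_\varepsilon$ and $\int\gamma(\mathbf F_0)\,d\mathrm P_0$ equal $\int\gamma\,d\mathrm U_d$. Therefore
$$\varepsilon\int\zeta\,d(\mathrm P_{s_*}-\mathrm P_0)=\int\big[\gamma(\mathbf F_0)-\gamma(\mathbf F_\varepsilon)\big]d\bar{\mathrm P}_\varepsilon=-\int\langle\nabla\gamma(\mathbf F_0),\nabla w\rangle\,d\mathrm P_0+o(\varepsilon).$$
Here the Taylor remainder is $o(\varepsilon)$ by (A.3), the uniform continuity of $\nabla\gamma$ and the Cauchy-Schwarz inequality. Replacing $\bar{\mathrm P}_\varepsilon$ by $\mathrm P_0$ in the linear term costs $O(\varepsilon^2)$.

The last integral vanishes on integrating by parts. Indeed, (A.1) holds off $K_0$, the Lipschitz function $w$ is zero on $K_0$, and $p_0$ decays rapidly. This contradicts (A.2). Hence, for some small $\varepsilon$, the region $K_1$ of $\bar{\mathrm P}_\varepsilon$ differs from $K_0$. This proves (i).

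*Step 4: indistinguishability.* Both regions are compact, so $2\delta:=d_\infty(K_0,K_1)>0$. The distribution under which $Y\sim\bar{\mathrm P}_\varepsilon$ is independent of $X$ belongs to $\mathcal M$ and has region $K_1$.

Now cut $[0,1]$ into $M$ equal cells. Independently for each cell, draw the value $s_*$ with probability $\varepsilon$ and the value $0$ otherwise. Let $s:[0,1]\to[0,s_*]$ be smooth and equal to the drawn value on the central fraction $1-1/M$ of each cell. The distribution with conditional laws $\mathrm P_{s(x)}$ belongs to $\mathcal M$ and has region $K_0$.

With probability at least $1-n^2/M$, the $X_i$ fall in the central parts of distinct cells. Given such $X_i$, and after averaging over the draws, the $Y_i$ are i.i.d. $\bar{\mathrm P}_\varepsilon$. The two sampling distributions are thus within $n^2/M$ in total variation. The events $\{d_\infty(\widehat{\mathbb C},K_j)<\delta\}$, $j=0,1$, are disjoint, so the supremum in (ii) is at least $(1-n^2/M)/2$. Let $M\to\infty$. ∎

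**Proof of Theorem 2.2.** That (c) implies (b) follows from Theorem 2.3(i), proved below, and (b) trivially implies (a). Assume (a).

The linear functional in Definition 2.1 is unique, hence orthogonally invariant, hence a multiple of $\sigma$. Its value at the constant $-1$ is $1-\tau$. So
$$\widetilde R(r):=R(r)+(1-\tau)\int r\,d\sigma$$
vanishes on nonpositive functions and equals $t_+$ on a constant $t$. Being convex and zero near $-1$, it is nonnegative.

For $v\le0$, convexity gives $\widetilde R((1-s)r+v)\le(1-s)\widetilde R(r)+s\widetilde R(v/s)=(1-s)\widetilde R(r)$. Letting $s\downarrow0$ shows that $\widetilde R$ is nondecreasing. Hence
$$0\le\widetilde R(r)\le(\max r)_+ .\tag{A.4}$$
Any subgradient $\mu$ of $\widetilde R$ therefore satisfies $\mu(v)\le(\max v)_+$ for all $v$. It is a nonnegative measure of mass at most one, and $\widetilde R$ is $1$-Lipschitz.

Let $Y\sim\mathcal N(0,I_d)$ and $q(t,c):=\widetilde R(t\theta_1-c)$. The risk of a constant $c$ is $\mathrm E\,q(|Y|,c)+(1-\tau)c$. It is coercive because $q(t,c)\ge(-t-c)_+$, so it has a minimizer $c_*$. Averaging over the orthogonal group and using Jensen's inequality shows that $c_*$ minimizes the risk over all of $C(\mathcal S)$. By (a), $\mathbb P[|Y|\le c_*]=\tau$, and in particular $c_*>0$.

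The left derivative $\partial_c^-q(t,c_*)$ is zero for $t<c_*$ and is always at least $-1$. Optimality gives $\mathrm E\,\partial_c^-q(|Y|,c_*)\le-(1-\tau)$. Hence this derivative equals $-1$ for a.e. $t>c_*$. By convexity in $c$, we get $q(t,0)\ge c_*$ for these $t$. Letting $t\downarrow c_*$ yields $\widetilde R(r_*)\ge c_*$, where $r_*:=c_*\theta_1$.

Let $\mu$ be a subgradient at $r_*$. Since $\widetilde R(0)=0$, we have $\mu(r_*)\ge c_*$. This forces $\mu$ to be the unit mass at the first basis vector $e_1$. Thus $\widetilde R(r)\ge r(e_1)$ for every $r$, and by invariance $\widetilde R(r)\ge\max r$. With (A.4), this gives (c). ∎

**Proof of Theorem 2.3.** *(i)* Since $|\nabla g_h|=1$ a.e., the set $\{g_h=0\}$ is Lebesgue-null. Let $y$ have a unique sign $\Theta$, let $w\in C(\mathcal S)$, and let $\theta_t$ maximize $\ell_y-h-tw$. Then
$$-t\,w(\Theta)\le g_{h+tw}(y)-g_h(y)\le-t\,w(\theta_t),$$
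and $\theta_t\to\Theta$ as $t\to0$ by upper semicontinuity. The left side of (2.1), evaluated at $tw$, is convex in $t$ and vanishes at $t=0$. By dominated convergence, its derivative there is
$$-\mathrm E\big[w(\Theta_h(Y))\mathbf 1\{Y\notin K(h)\}\big]+(1-\tau)\int w\,d\sigma .$$
So (2.1) holds if and only if this vanishes for every $w$, which is the stated condition. Finally, $\nabla\psi_h=\Theta_h\mathbf 1_{K(h)^c}$ a.e.

*(ii)* Take a coupling of $\mathrm P$ and $\tau\delta_0+(1-\tau)\sigma$ with cyclically monotone support. Rockafellar's construction gives a proper convex $\psi$ whose subdifferential contains that support. It is a supremum of affine functions with slopes in $\{0\}\cup\mathcal S$, hence finite everywhere.

Since $0$ is a subgradient somewhere, we may normalize $\min\psi=0$. Let $h$ be the restriction of $\psi^*$ to $\mathcal S$. Then $h$ is a code and $\psi=\psi_h$, so $h$ is a $\tau$-quantile code by (i).

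By (i), every quantile code is finite $\sigma$-a.e. Its region is therefore bounded, and it is clearly closed and convex. Up to a null set, the region is $\{\nabla\psi_h=0\}$, and $\nabla\psi_h$ is $\mathrm P$-a.e. unique. If the density is a.e. positive, then $\psi_h$ itself is unique, because its minimum is zero. So is $K(h)=\{\psi_h=0\}$. The identity $h(\Theta_h(y))=\langle\Theta_h(y),y\rangle-\psi_h(y)$ off $K(h)$ then determines $h$ $\sigma$-a.e.

*(iii)* Let $E=\{h'<h\}$ and $W=\{\psi_{h'}>\psi_h\}$. If $y\notin K(h)$ and $\theta=\Theta_h(y)\in E$, then
$$\psi_{h'}(y)\ge\langle\theta,y\rangle-h'(\theta)>\psi_h(y),$$
so $y\in W$. If $y\in W$, then $y\notin K(h')$, and $\theta'=\Theta_{h'}(y)$ satisfies
$$\langle\theta',y\rangle-h'(\theta')>\psi_h(y)\ge\langle\theta',y\rangle-h(\theta'),$$
so $\theta'\in E$. By (i),
$$(1-\tau)\,\sigma(E)\le\mathrm P(W)\le(1-\tau')\,\sigma(E).$$
Hence $\sigma(E)=\mathrm P(W)=0$. The open set $W$ misses $\operatorname{supp}\mathrm P$, which gives the first claim. If $h'$ is continuous, then $E$ is open, hence empty. ∎

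**Proof of Proposition 2.4.** *Lower bound on $h''$.* Let $\theta_j$ be $N\ge4$ equally spaced directions, with angular gap $\delta=2\pi/N$. The existence proof above applies with $\sigma$ replaced by the uniform law on the $\theta_j$. It yields numbers $h_j$ satisfying the discrete form of (2.1). The polygon they define has probability $\tau$, and the outside points of sign $\theta_j$ have probability $(1-\tau)/N$.

Those points lie in the wedge $\{y:\langle\theta_j-\theta_{j\pm1},y\rangle\ge h_j-h_{j\pm1}\}$. It has axis $\theta_j$, opening $\delta$, and an apex $z_j$ with
$$s_j:=\langle\theta_j,z_j\rangle=\frac{2h_j-h_{j+1}-h_{j-1}}{2-2\cos\delta}.$$
If $s_j\ge0$, the wedge has probability at most $\delta\int_0^\infty\bar p(s_j+t/2)\,t\,dt$. This integral tends to $0$ as $s_j\to\infty$, so $s_j\le C$. That is,
$$h_{j+1}-2h_j+h_{j-1}\ge-C\delta^2 .$$
First and second differences sum to zero around the circle, so $|h_{j+1}-h_j|\le C\delta$. The polygon is nonempty, so $\max_jh_j\ge0$. It has probability $\tau<1$, so $\min_jh_j\le C$.

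Along a subsequence, the piecewise linear interpolants therefore converge uniformly to some $h$ with $\|h\|_\infty\le C$ and $h''\ge-C$ in the sense of distributions. By dominated convergence, $h$ satisfies (2.1).

*Upper bound on $h''$.* For a suitable $s\in(0,C]$, the measure $h''+h+s$ is nonnegative. Then $h+s$ is the support function of a compact convex set $K'\subset C\mathbb B$, and $h''+h+s$ is its length measure. Off $K'$, we have $g_h=s+\operatorname{dist}(\cdot,K')>0$, and the sign is the outer normal.

By the local Steiner formula (Schneider, 2014, Section 4.2), the points at distance in $(0,1]$ from $K'$ with sign in a Borel set $E$ have area at least $(h''+h+s)(E)$. The density is bounded below on these points, and their probability is at most $\sigma(E)$. Hence $h''\le C$. ∎

### A.2. Proofs for Section 3

**Proof of Proposition 3.1.** Let $\widehat T_i=g_{X_i^\top\hat b}(Y_i)$, and let $\xi_i=c^\top X_i$ for an arbitrary $c\in\mathbb R^m$. The set $\mathcal H$ is invariant under the addition of constants. The right derivative of the criterion along $\hat b-sc$ at $s=0$ is therefore nonnegative:
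$$\sum_i\Big(\xi_i^+\mathbf 1\{\widehat T_i\ge0\}-\xi_i^-\mathbf 1\{\widehat T_i>0\}-(1-\tau)\xi_i\Big)\ge0.\tag{A.5}$$
Apply this to $c$ and to $-c$, noting that $\operatorname{int}K(h)=\{g_h<0\}$. ∎

From now on Assumption (L) holds, $\mathbb P_n$ denotes the empirical mean, and $c_0,C$ are positive constants that may change from line to line. Put
$$T=g_{h_X}(Y),\qquad\Theta=\Theta_{h_X}(Y),\qquad\mathbb I=\mathbf 1\{T>0\}.$$
For continuous $w:\mathcal S\to\mathbb R^m$ and $v=X^\top w$, the loss at $b_\tau+w$ minus the loss at $b_\tau$ equals $D(w)-Z(w)$, where
$$Z(w):=\mathbb I\,v(\Theta)-(1-\tau)\bar v,\qquad D(w):=\psi_{h_X+v}(Y)-\psi_{h_X}(Y)+\mathbb I\,v(\Theta).$$
Evaluating the maximum at $\Theta$ shows that $D\ge0$. Both $D$ and $Z$ vanish at $w=0$ and are $2$-Lipschitz for $\|\cdot\|_\infty$. By Theorem 2.3(i),
$$\mathrm E[Z(w)|X]=0,\qquad\operatorname{Var}Z(w)=V(w)\le\|w\|_2^2.\tag{A.6}$$

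Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of spherical harmonics, with $-\Delta\phi_j=\nu_j\phi_j$. The harmonics of degree $l\ge1$ have eigenvalue $l(l+k-1)$, and their number is of exact order $l^{k-1}$. By the addition theorem, the sum of their squares is constant and equal to that number.

The three lemmas of this subsection are proved in Section A.3.

**Lemma A.1.** *The following hold for $x\in\mathcal X$, conditionally on $X=x$, with constants depending only on those in (L).*

*(a) $T$ has a density bounded by $C$. There is $R_0$ such that $\mathbb P[T>0,\,|Y|\le R_0,\,\Theta\in E]\ge(1-\tau)\sigma(E)/2$ for all Borel $E$.*

*(b) For $t>0$, both $\mathbb P[0<T\le t]$ and $\mathbb P[-t\le T\le0]$ are at least $c_0\min(t,1)$.*

*(c) If $\|v\|_\infty\le c_0$, then $K(h_x+v)$ and $K(h_x)$ differ by at most $C\|v\|_\infty$, both in $d_\infty$ and in probability content.*

**Proof of Theorem 3.2.** Let $w=\hat b-b_\tau$ and $\omega=\|w-\bar w\|_\infty$. Then $[w]_2\le2A$, so $\omega\le C$. Since $b_\tau\in\mathcal H_A$,
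$$\mathbb P_nD(w)\le\mathbb P_nZ(w).\tag{A.7}$$
Put $\delta=(\log n/n)^{1/k}$. Let $\varepsilon_n=n^{-1/2}$ if $k=1$, and $\varepsilon_n=\delta$ otherwise. All bounds below are uniform over the class.

*Step 1: outside observations control $\nabla w$.* Suppose $\mathbb I=1$. Follow the great circle leaving $\Theta$ in the direction $-\nabla v(\Theta)$. Since $\Theta$ maximizes $\ell_Y-h_X$, the function $\ell_Y-h_X-v$ has initial slope $|\nabla v(\Theta)|$ along this circle. Its second derivative is bounded by $|Y|+3A$. Hence
$$D(w)\ge\frac{\mathbb I\,|\nabla v(\Theta)|^2}{2(|Y|+3A)}.\tag{A.8}$$

Partition $\mathcal S$ into at most $n$ cells $E$, of diameter at most $C\delta$ and measure at least $C_1\log n/n$, with $C_1$ large. We use the matrix Chernoff bound (Tropp, 2012): a sum of independent positive semidefinite $m\times m$ matrices of norm at most one, with mean $\succeq\mu I$, is $\succeq(\mu/2)I$ except with probability $me^{-\mu/8}$. By Lemma A.1(a), with probability tending to one,
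$$\mathbb P_n\big[\mathbb I\,\mathbf 1\{|Y|\le R_0,\ \Theta\in E\}\,XX^\top\big]\succeq c_0\,\sigma(E)\,I\qquad\text{for all cells }E .$$

Pick a point $\theta_E$ in each cell. As $[w]_2\le2A$, we have $|\nabla v(\theta)|^2\ge\frac12|\nabla v(\theta_E)|^2-C\delta^2$ on $E$. Insert this in (A.8), sum over the cells, and use the same Lipschitz bound to return to the integral:
$$\mathbb P_nD(w)\ge c_0\sum_E\sigma(E)\,|\nabla w(\theta_E)|^2-C\delta^2\ge c_0\|\nabla w\|_2^2-C\delta^2.\tag{A.9}$$

*Step 2: the linear term.* For $0<s\le1/2$, let
$$w_s=e^{s\Delta}(w-\bar w),\qquad\kappa(s)=\sum_{j\ge1}e^{-2s\nu_j}/\nu_j .$$
Up to constants, $\kappa(s)$ is at most $1$, $\log(1/s)$ or $s^{1-k/2}$, according as $k=1$, $k=2$ or $k\ge3$. In each case $\kappa(\delta^2)/n\le C\varepsilon_n^2$.

We have $\|w-\bar w-w_s\|_\infty\le s\|\Delta w\|_\infty\le Cs$. The Cauchy-Schwarz inequality and the addition theorem then give
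$$\omega\le Cs+\kappa(s)^{1/2}\|\nabla w\|_2 .\tag{A.10}$$
Let $z_j=\mathbb P_n[X\,\mathbb I\,\phi_j(\Theta)]$ for $j\ge1$. By (A.6), $\mathrm E|z_j|^2\le1/n$. Moreover,
$$|\mathbb P_nZ(w_s)|\le\|\nabla w\|_2\Big(\sum_{j\ge1}e^{-2s\nu_j}|z_j|^2/\nu_j\Big)^{1/2}.$$
Taking $s=\delta^2$, we obtain
$$\mathbb P_nZ(w)\le O_{\mathbb P}(\varepsilon_n)\|\nabla w\|_2+O_{\mathbb P}(n^{-1/2})|\bar w|+C\delta^2.\tag{A.11}$$

*Step 3: the constant term.* Write $\bar w=ac$ with $a\ge0$ and $|c|=1$, and put $\xi=c^\top X$. Then $|\widehat T_i-T_i+a\xi_i|\le\omega$. So (A.5) implies $\mathbb P_nq_{c,a,\omega}\ge0$, where
$$q_{c,a,\omega}:=\xi^+\big(\mathbf 1\{T\ge a|\xi|-\omega\}-(1-\tau)\big)+\xi^-\big(\mathbf 1\{T\le\omega-a|\xi|\}-\tau\big).$$
As $(c,a,\omega)$ varies, these are bounded functions of $(X,T)$ built from linear forms and indicators of halfspaces. They form a VC-type class. Hence $\sup|(\mathbb P_n-\mathbb P)q|=O_{\mathbb P}(n^{-1/2})$, uniformly in the distribution (van der Vaart and Wellner, 1996, Theorem 2.14.1).

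First, since $\mathrm E|\xi|\ge\mathrm E\xi^2\ge\lambda$,
$$\mathbb Pq_{c,a,\omega}\le\mathrm E\big[|\xi|\,\mathbf 1\{|T|\ge a|\xi|-\omega\}\big]-\lambda\min(\tau,1-\tau).$$
The expectation tends to $0$ as $a\to\infty$, uniformly, because $\omega\le C$ and $|T|\le|Y|+A$ is uniformly tight. So $a\le C$ with probability tending to one.

Second, Lemma A.1(a) and (b) give
$$\mathbb Pq_{c,a,\omega}\le C\omega-c_0\,\mathrm E\big[|\xi|\min(a|\xi|,1)\big]\le C\omega-c_0\lambda\min(a,1).$$
Together, these show that
$$|\bar w|\le C\omega+O_{\mathbb P}(n^{-1/2}).\tag{A.12}$$

*Step 4: conclusion.* Combine (A.7), (A.9), (A.11) and (A.12), using (A.10) with $s=\delta^2$. This gives
$$\|\nabla w\|_2^2\le O_{\mathbb P}(\varepsilon_n)\|\nabla w\|_2+O_{\mathbb P}(\varepsilon_n^2),$$
so $\|\nabla w\|_2=O_{\mathbb P}(\varepsilon_n)$. Apply (A.10) again, with $s=1/n$ if $k\le2$ and $s=\varepsilon_n^{4/(k+2)}$ if $k\ge3$. Since $k(k+2)=d^2-1$, we get $\omega=O_{\mathbb P}(r_n)$. The theorem follows from (A.12) and Lemma A.1(c). ∎

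**Proof of Corollary 3.3.** By Theorem 2.3(ii) and continuity, $h_x$ is the code of Proposition 2.4. The identity $b_\tau=\Sigma^{-1}\mathrm E[Xh_X]$ then bounds $\|b_\tau\|_\infty$ and $[b_\tau]_2$. The contours lie in a fixed ball, so (L)(c) holds after decreasing $\lambda$. Apply Theorem 3.2. ∎

Under (S), the function $h_x-\lambda$ is the support function of a convex set containing the points $\Phi_x(\theta,-\lambda)$. Hence, for $t>-\lambda$ and all $\theta'$,
$$\langle\theta',\Phi_x(\theta,t)\rangle-h_x(\theta')\le t-\tfrac12(t+\lambda)|\theta'-\theta|^2,\tag{A.13}$$
with equality at $\theta'=\theta$. Thus $\Phi_x(\theta,t)$ has sign $\theta$, and $g_{h_x}$ takes the value $t$ there. Conversely, the first-order condition for the maximum gives $Y=\Phi_X(\Theta,T)$. The Jacobian of $\Phi_x$ is $\det H_x$. So $f(\cdot,\cdot|x)$ is the conditional density of $(\Theta,T)$ on $\{t>-\lambda\}$ with respect to $\sigma\otimes dt$.

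**Lemma A.2.** *Under (L) and (S), uniformly over $x\in\mathcal X$ and $\|w\|_{C^2}\le\varepsilon$, as $\varepsilon\to0$,*
$$\mathrm E\,D(w)=\tfrac12J(w,w)+O(\varepsilon^3),$$
$$\mathrm P_{Y|X=x}\big[K(h_x+x^\top w)\big]=\tau+\int f(\theta,0|x)\,x^\top w\,d\sigma+O(\varepsilon^2).$$

**Lemma A.3.** *Under (L) and (S), the norm $\|w\|_J:=J(w,w)^{1/2}$ is equivalent to the $H^1$ norm. Let $\phi\in L^2$, $u=J^{-1}\phi$, and let $u_L$ be the $J$-orthogonal projection of $u$ on $\mathcal H^L$. Then*
$$\|u_L-u\|_{H^1}\le CL^{-1}\|\phi\|_2,\qquad\|u_L\|_{H^2}\le C\|\phi\|_2 .$$

**Proof of Theorem 3.4.** *Step 1: a Bahadur representation.* The space $\mathcal H^L$ has dimension $N\le CL^k$. The addition theorem and Bernstein's inequality for trigonometric polynomials on great circles give, for $w\in\mathcal H^L$,
$$\|w\|_\infty\le CL^{k/2}\|w\|_2,\qquad\|w\|_{C^2}\le CL^{2+k/2}\|w\|_2.\tag{A.14}$$
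Define $w_0\in\mathcal H^L$ by $J(w_0,w)=\mathbb P_nZ(w)$ for all $w\in\mathcal H^L$. Expanding in a $J$-orthonormal basis and using (A.6) gives $\mathrm E\|w_0\|_J^2\le CN/n$.

Put
$$\varepsilon=L^{k+3}n^{-1/2},\qquad r=L^{k+5/2}n^{-5/8},\qquad\mathcal W=\{w\in\mathcal H^L:\|w\|_{C^2}\le\varepsilon\}.$$
The condition on $\alpha$ reads $\alpha(3k+5)<1/4$. It implies
$$L^{k/2}r=o(n^{-1/2}),\qquad\varepsilon^2=o(n^{-1/2}),\qquad\varepsilon^3=o(r^2).\tag{A.15}$$
By (A.14), with probability tending to one, $\mathcal W$ contains the ball $\{w\in\mathcal H^L:\|w-w_0\|_J\le r\}$.

On $\mathcal W$ we have $0\le D(w)\le2\varepsilon$ and $\mathrm E\,D(w)\le C\varepsilon^2$, so $\mathrm E\,D(w)^2\le C\varepsilon^3$. The set $\mathcal W$ has an $n^{-2}$-net of log-cardinality at most $CN\log n$. Bernstein's exponential inequality and a union bound yield
$$\sup_{\mathcal W}|(\mathbb P_n-\mathbb P)D|=O_{\mathbb P}\Big(\sqrt{\frac{\varepsilon^3N\log n}{n}}+\frac{\varepsilon N\log n}{n}+n^{-2}\Big)=o_{\mathbb P}(r^2).$$

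Let $b^L$ be the $L^2$ projection of $b_\tau$ on $\mathcal H^L$. Since $b_\tau$ is $C^\infty$, we have $\|b^L-b_\tau\|_{C^2}=O(n^{-2})$. Let $M_n(w)$ be the average loss at $b^L+w$ minus the average loss at $b_\tau$. By Lemma A.2, uniformly on $\mathcal W$,
$$M_n(w)=\mathbb P_nD(w)-\mathbb P_nZ(w)+O(n^{-2})=\tfrac12\|w-w_0\|_J^2-\tfrac12\|w_0\|_J^2+o_{\mathbb P}(r^2).$$
With probability tending to one, the convex function $M_n$ is thus strictly larger on the sphere $\|w-w_0\|_J=r$ than at $w_0$. All its minimizers then lie inside that sphere. By (A.14) and (A.15),
$$\|\hat b-b_\tau-w_0\|_\infty=o_{\mathbb P}(n^{-1/2}),\qquad\|\hat b-b_\tau\|_{C^2}=O_{\mathbb P}(\varepsilon).\tag{A.16}$$

*Step 2: proof of (i).* By (A.14), $\|w_0\|_\infty=O_{\mathbb P}(L^kn^{-1/2})$, which gives the rate. With $u$ and $u_L$ as in Lemma A.3,
$$\int\phi^\top w_0\,d\sigma=J(u,w_0)=J(u_L,w_0)=\mathbb P_nZ(u_L).$$
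By (A.6), $Z$ extends continuously to $L^2$, and $\sqrt n\,\mathbb P_nZ(u_L-u)\to0$ in probability. The central limit theorem for $Z(u)$ and (A.16) give the normal limit. The statement on contents follows from Lemma A.2, since $\varepsilon^2=o(n^{-1/2})$.

*Step 3: proof of (ii).* Fix $\theta,\theta'\in\mathcal S$ and a unit vector $c\in\mathbb R^m$. Let $G\in\mathcal H^L$ satisfy $J(G,w)=c^\top(w(\theta)-w(\theta'))$ for all $w\in\mathcal H^L$. Then
$$c^\top\big(w_0(\theta)-w_0(\theta')\big)=\mathbb P_nZ(G).$$
Since $k\le3$, the space $H^2(\mathcal S)$ embeds in $C^{1/4}(\mathcal S)$. By Lemma A.3, for every $\phi\in L^2$,
$$\int\phi^\top G\,d\sigma=J(u_L,G)=c^\top\big(u_L(\theta)-u_L(\theta')\big)\le C|\theta-\theta'|^{1/4}\|\phi\|_2 .$$
Hence $\|G\|_2\le C|\theta-\theta'|^{1/4}$.

The centered variable $Z(G)$ has variance at most $\|G\|_2^2$. By (A.14), it is bounded by $C\sqrt n\,\|G\|_2$. Rosenthal's inequality gives
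$$\mathrm E\big|\sqrt n\,\mathbb P_nZ(G)\big|^{16}\le C\|G\|_2^{16}\le C|\theta-\theta'|^4 .$$
As $4>k$ and $\sqrt n\,\bar w_0$ is tight, Kolmogorov's criterion shows that $\sqrt n\,w_0$ is tight in $C(\mathcal S;\mathbb R^m)$. Step 2 identifies every limit point as $\mathbb G$, and (A.16) transfers the convergence to $\hat b$.

Finally, by (A.16) and (S), with probability tending to one all the functions $x^\top\hat b$, $x\in\mathcal X$, are support functions. The distance $d_\infty$ between two convex bodies is the uniform distance between their support functions. The last claim follows by continuous mapping. ∎

**Proof of Proposition 3.5.** Let $\mathrm P_0$ and $r_0$ be as in the proof of Theorem 2.1. Let $\chi$ be smooth on $[0,\infty)$, zero near $0$, and equal to one on $[r_0/2,\infty)$. For $v=\sum_{j\le N}a_j\phi_j$, define
$$W_v(s\theta):=\chi(s)\big(\nabla v(\theta)+v(\theta)\theta\big),\qquad\mathrm P_v:=(\mathrm{Id}+W_v)\#\mathrm P_0 .$$
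Restrict to $\|v\|_{C^3}<c_0$, with $c_0$ small and independent of $N$. Then $W_v$ and its first two derivatives are uniformly small, so $\mathrm{Id}+W_v$ is a diffeomorphism. The density of $\mathrm P_v$ is locally bounded below, and it and its gradient are at most $Ce^{-|y|^2/4}$.

The function $h=r_0+v$ satisfies the curvature condition in (S). For $s>r_0$, the map $\mathrm{Id}+W_v$ sends $s\theta$ to $\Phi(\theta,s-r_0)$. By (A.13), it maps the complement of $r_0\mathbb B$ onto the complement of $K(h)$, and the image of $s\theta$ has sign $\theta$. Theorem 2.3(i) shows that $h$ is a $\tau$-quantile code of $\mathrm P_v$. So (L) and (S) hold with constants independent of $N$.

The densities are smooth in $(a_j)$ with scores $O(1+|y|)$, so the family is differentiable in quadratic mean. At $v=0$, the score for $a_j$ is
$$\langle y,W_{\phi_j}\rangle-\operatorname{div}W_{\phi_j}=\phi_j(\theta)\big\{s\chi(s)-\chi'(s)+(\nu_j-k)\chi(s)/s\big\}.$$
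The Fisher information is therefore diagonal, with entries $0<I_j\le C(1+\nu_j)^2$.

Estimate $(a_j)$ by the first Fourier coefficients of the support function of $\widetilde K_n$ minus $r_0$. The Euclidean error of this estimate is at most $d_\infty(\widetilde K_n,K(h))$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) with the loss $\mathbf 1\{|\cdot|>M\}$. The limit inferior in the statement is at least
$$\mathbb P\Big[\sum_{j\le N}\xi_j^2/I_j>M^2\Big],$$
where the $\xi_j$ are independent standard Gaussians. For $k\ge4$, we have $\sum_j(1+\nu_j)^{-2}=\infty$. This probability therefore tends to one as $N\to\infty$. ∎

### A.3. Proofs of Lemmas A.1, A.2 and A.3

**Proof of Lemma A.1.** Write $h=h_x$ and $K=K(h)$, and define $\Phi=\Phi_x$ for all real $t$ by the same formula.

*(a)* The first-order condition for the maximum gives $Y=\Phi(\Theta,T)$. The map $\Phi$ is locally Lipschitz, its Jacobian is at most $(A+|h+t|)^k$, and $|\Phi|\ge|h+t|$. By the area formula, $(\Theta,T)$ has a density with respect to $\sigma\otimes dt$ that is at most
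$$C\,\bar p\big(|h(\theta)+t|\big)\big(A+|h(\theta)+t|\big)^k .$$
By (L)(b), this function is bounded. Its integral over $t>R_1$ is at most $(1-\tau)/2$ for all $\theta$, if $R_1$ is large. Since $\mathbb P[T>0,\Theta\in E]=(1-\tau)\sigma(E)$ and $|Y|\le C+|T|$, the claim follows.

*(b)* The set $K$ lies in $A\mathbb B$ and has volume at least $\tau/\bar p(0)$. Being convex, it contains a ball $z+r_1\mathbb B$ with $r_1\ge c_0$. Put $K_s=z+(1+s)(K-z)$.

For $t\le\min(\lambda,A)$, the shells $K_{t/(2A)}\setminus K$ and $K\setminus K_{-t/(2A)}$ have volume at least $c_0t$ and lie within distance $t$ of $\partial K$. The function $g_h$ is $1$-Lipschitz and vanishes on $\partial K$. So $0<g_h\le t$ on the first shell and $-t\le g_h\le0$ on the second. Conclude by (L)(c).

*(c)* We have $h-\ell_z\ge r_1$. Hence $K_{-s}\subset K(h+v)\subset K_s$ for $s=\|v\|_\infty/r_1<1$. Both bounds follow, since the density is bounded. ∎

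**Proof of Lemma A.2.** Fix $x$, and write $h=h_x$ and $v=x^\top w$. Let $y=\Phi_x(\theta,t)$ with $t\ge-\lambda/2$, and let $H=H_x(\theta,t)$. In normal coordinates $\xi$ at $\theta$,
$$\ell_y-h-v=t-v(\theta)-\langle\nabla v(\theta),\xi\rangle-\tfrac12\langle\xi,H\xi\rangle+O\big((1+|t|)|\xi|^3+\varepsilon|\xi|^2\big).$$
By (A.13), any maximizer of the left side has $|\xi|\le C\varepsilon/(1+|t|)$. The same bound holds for the maximizer of the quadratic part, because $H\succeq(\lambda+t)I$. Hence
$$g_{h+v}(y)=t-v(\theta)+\tfrac12\langle\nabla v,H^{-1}\nabla v\rangle+O(\varepsilon^3).\tag{A.17}$$

Also $|g_{h+v}-g_h|\le\varepsilon$, so these two functions have the same sign when $|T|>\varepsilon$. Treating $T>\varepsilon$, $T<-\varepsilon$ and $|T|\le\varepsilon$ separately, we find
$$D(w)=\tfrac12\,\mathbb I\,\langle\nabla v,H^{-1}\nabla v\rangle+\big[(T-v(\Theta))_+-T_++\mathbb I\,v(\Theta)\big]+O\big(\varepsilon^3+\varepsilon^2\mathbf 1\{|T|\le\varepsilon\}\big).$$
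As a function of $T$, the bracket is nonnegative, vanishes for $|T|>\varepsilon$, and has Lebesgue integral $v(\Theta)^2/2$. The density $f$ is bounded and Lipschitz in $t$ near $0$, uniformly in $(\theta,x)$. Taking expectations gives the first expansion.

By (A.17), the events $\{g_{h+v}(Y)\le0\}$ and $\{T\le v(\Theta)\}$ differ by conditional probability $O(\varepsilon^2)$. The second has conditional probability $\tau+\int f(\theta,0|x)\,v\,d\sigma+O(\varepsilon^2)$. ∎

**Proof of Lemma A.3.** Put
$$a_x(\theta):=\int_0^\infty H_x^{-1}f(\theta,t|x)\,dt=|\mathcal S|\int_0^\infty p(\Phi_x|x)\operatorname{cof}H_x\,dt .$$
The last integrand and its derivative in $\theta$ are bounded by $C\bar p(|h_x+t|)(1+t)^k$. So $a_x$ is bounded and Lipschitz, uniformly in $x$. The function $f(\theta,0|x)$ is bounded as well.

For $0\le t\le\lambda$, the point $\Phi_x(\theta,t)$ is within distance $\lambda$ of the contour. By (L)(c) and (S), we get $a_x\succeq c_0I$ and $f(\theta,0|x)\ge c_0$. Together with $\Sigma\succeq\lambda I$, this proves the equivalence of norms.

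It also shows that $u=J^{-1}\phi$ solves a divergence-form system with bounded zeroth-order coefficients. Its leading coefficients $\mathrm E[X_jX_l\,a_X]$ are Lipschitz and satisfy the Legendre ellipticity condition. The interior $H^2$ estimate for such systems (Giaquinta and Martinazzi, 2012, Chapter 4), applied in finitely many charts, gives
$$\|u\|_{H^2}\le C\big(\|\phi\|_2+\|u\|_{H^1}\big)\le C\|\phi\|_2 .$$

Let $\Pi_L$ be the $L^2$ projection on $\mathcal H^L$. Since $u_L$ is the best approximation of $u$ for $\|\cdot\|_J$,
$$\|u_L-u\|_{H^1}\le C\|u-\Pi_Lu\|_{H^1}\le CL^{-1}\|u\|_{H^2}.$$
Finally, $\|\cdot\|_{H^2}\le CL\|\cdot\|_{H^1}$ on $\mathcal H^L$. Therefore
$$\|u_L\|_{H^2}\le\|\Pi_Lu\|_{H^2}+CL\|u_L-\Pi_Lu\|_{H^1}\le C\|\phi\|_2 .\qquad∎$$
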